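# The shape of the optimal cooling schedules, from the first step to the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We study the monotone cooling schedules that maximize the probability that a Metropolis annealing chain on a finite set is in its ground state at a given time $N$. The initial law has full support. For a non-degenerate landscape of critical depth $H$, Catoni proved that these schedules satisfy $1/T_n\le H^{-1}\ln n+B+o(1)$ far from the horizon, and left the reverse inequality open. Under the same hypotheses we prove that $1/T_n=H^{-1}\ln n+B+O(n^{-\alpha})$, uniformly for $n$ up to a power of $N$. We then assume non-degeneracy also in a nested sequence of cycles around the ground state, which is a generic condition. Every optimal schedule is then a succession of logarithmic arcs, with explicit constants and explicit lengths. Each arc is determined outside a vanishing fraction of its own length, even when this length is $o(N)$.

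*Key words:* simulated annealing, optimal cooling schedules, metastability, non-stationary Markov chains.

**Contents.** Introduction. 1. The optimal schedules. 2. Estimates uniform in the schedule. 3. Optimal schedules far from the horizon. 4. Optimal schedules up to the horizon. Conclusion.

## INTRODUCTION

Hajek [10] found which infinite cooling schedules converge. When the number $N$ of steps is fixed in advance, one may ask for the best schedule. Catoni [5, Theorem 4.1] proved that, on a non-degenerate landscape, an optimal schedule is initially no colder than an explicit critical schedule $1/T_n=H^{-1}\ln n+B$. The opposite bound was announced in [4], but [5] reports that its proof is incomplete. It obtains that bound only for a modified, nearly optimal schedule (Theorem 4.2 there), and leaves the later part of the optimal schedules aside.

Subsequent work has concerned the optimal failure probability. It is of order $N^{-1/D}$, where $D$ is the difficulty of the landscape (Catoni [6]). The exponent was extended to generalized annealing by Trouvé [13] and reached with piecewise constant schedules by Cot and Catoni [8]; see [9] for a recent account. Optimal schedules were computed for a one-barrier model by Hoffmann and Salamon [11], and studied numerically on small systems by Christoph and Hoffmann [7], who stressed the role of dominating barriers.

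We study the exact optimizers. We prove the missing inequality, and for generic landscapes we follow the schedule up to the horizon. Some of the arcs that we find account for a vanishing fraction of both the time and the failure probability, so they cannot be read from an asymptotic equivalent of the latter.

The critical schedule and its constant come from [5]. We also use the electrical description of metastability (see [2]) and an adiabatic comparison with instantaneous spectral projections, in the tradition of Kato (see [1], [12]). The estimates that we need are proved below.

## 1. THE OPTIMAL SCHEDULES

Let $q$ be a symmetric irreducible Markov kernel on a finite set $E$. Let the energy $U$ have a single minimizer $f$, with $U(f)=0$, and put $E^*=E\setminus\{f\}$. The Markov kernel $P_\beta$ has off-diagonal entries $q(x,y)e^{-\beta(U(y)-U(x))^+}$.

Fix $\beta_0>0$, $\gamma>0$ and an initial law $\mu_0$ with $\mu_0(x)\ge\gamma$ for all $x$. A *schedule* is a sequence $\beta_0\le\beta_1\le\dots\le\beta_N\le\infty$, where $\beta_n=1/T_n$. The chain $X$ uses $P_{\beta_n}$ at step $n$, and the *cost* of the schedule is $J=P(X_N\neq f)$. Let $V_N$ be the minimal cost. A schedule that attains it is *optimal*.

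Let $w(x)$ be the minimum, over the paths from $x$ to $f$, of the highest energy on the path. The *depth* of $x$ is $d(x)=w(x)-U(x)$.

**Definition 1.1.** — *Let $H=\max d$ and $M=\{d=H\}$. The landscape is non-degenerate if $H>0$ and any two states $x,y\in M$ are joined by a path whose energies are less than $w(x)$.*

This is Definition 1.2 of [5], $M$ being the bottom of the critical cycle $\Gamma$. On $M$, the functions $w$ and $U$ take constant values $S$ and $u=S-H$.

Give each edge the conductance $q(x,y)e^{-\beta\max(U(x),U(y))}$. The effective conductance between a state of $M$ and $f$ is equivalent to $\mathcal Ce^{-\beta S}$ as $\beta\to\infty$, for some $\mathcal C>0$ (Section 2.2). Put

$$g=|M|,\qquad a=\mathcal C/g,\qquad \delta=H/u,\qquad \lambda=\frac{1+1/\delta}{a}=\frac S{aH}.$$

In the notation of [5], $a=\tilde q\,|F(\Gamma)|^\delta$, and the critical schedule is $\beta_n^*=H^{-1}\ln(n/\lambda)$.

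**Theorem 1.2.** — *On a non-degenerate landscape, there are $C,\alpha>0$ such that, for all $N$, every optimal schedule satisfies*

$$|\beta_n-\beta_n^*|\le Cn^{-\alpha},\qquad 1\le n\le C^{-1}V_N^{-\delta}.\tag{1}$$

We shall check that $V_N$ decays at least like a power of $N$. Letting $N\to\infty$ in the upper half of (1) gives Theorem 4.1 of [5].

**Definition 1.3.** — *Put $E_1=E$. Regard each $E_i$ as a landscape by rejecting the moves that leave it. If $E_i$ is non-degenerate, denote its constants by $H_i,M_i,S_i,u_i,g_i,a_i,\delta_i,\lambda_i$, and put $E_{i+1}=\{w<S_i\}$. The landscape is totally non-degenerate if $E_1,\dots,E_r$ are non-degenerate and $d=0$ on $E_{r+1}$, for some $r\ge1$.*

The sequences $H_i$ and $S_i$ are strictly decreasing. The condition holds whenever $H>0$ and $d$ is one-to-one on $\{d>0\}$, hence for almost every energy with $H>0$. The difficulty is $D=\max_i\delta_i$.

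Define $\varepsilon=\varepsilon(N)$, $b_i$ and $N_i$ by

$$e^{S_ib_i}=\frac{g_ia_i}{\delta_i\varepsilon},\qquad N_i=\lambda_ie^{H_ib_i},\qquad N_1+\dots+N_r=N.\tag{2}$$

Then $\varepsilon\asymp N^{-1-1/D}$ and $N_i\asymp N^{(1+1/D)/(1+1/\delta_i)}$. The $b_i$ increase with $i$, with gaps of order $\ln N$.

**Theorem 1.4.** — *On a totally non-degenerate landscape, there are $C,\alpha>0$ with the following property. For $N$ large, every optimal schedule has times $0=n_0<n_1<\dots<n_r=N$ such that, for each $i$,*

$$|n_i-n_{i-1}-N_i|\le N^{-\alpha}N_i,$$

$$\Big|\beta_n-\frac1{H_i}\ln\frac{n-n_{i-1}}{\lambda_i}\Big|\le CN^{-\alpha}\quad\text{whenever}\quad N^{-\alpha}\le\frac{n-n_{i-1}}{N_i}\le1-N^{-\alpha}.$$

*Moreover, $|\beta_n-\beta_n^*|\le Cn^{-\alpha}$ for all $1\le n\le(1-N^{-\alpha})N_1$, and $\beta_{n_i+1}\ge b_i+\alpha\ln N$ for $i<r$.*

Thus the critical schedule is followed for $(1+o(1))N_1$ steps, and is then abandoned if $r\ge2$.

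*Example.* — Take a path of five states with energies $0,3,1,6,3$, and $q=1/2$ between neighbours. An optimal schedule follows $\frac13\ln(n/8)$ for $n_1\sim4(2N/3)^{3/4}$ steps. It follows $\frac12\ln((n-n_1)/6)$ for all but $o(N)$ of the remaining steps.

## 2. ESTIMATES UNIFORM IN THE SCHEDULE

In this section the landscape is non-degenerate. We show that the probability of failure, as a function of the current state, is governed by a single slow mode, whatever the schedule.

The positive constants $C,\alpha,b_*$ depend only on $(E,U,q,\gamma,\beta_0)$. From line to line, $C$ and $b_*$ may increase and $\alpha$ may decrease. We always take $b\ge b_*$.

A *stretch above $b$* is a finite nondecreasing sequence $I$ in $[b,\infty]$. We write $P_I$ for the ordered product of its kernels, and $\tau_{H'}(I)=\sum_{\beta\in I}e^{-H'\beta}$. Estimates for stretches extend to infinite values by continuity.

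Let $m_\beta=e^{-\beta U}$, and let $\pi_\beta$ be its normalization. For a schedule, let $\mu_k$ be the law of $X_k$, and put

$$\psi_k(x)=P(X_N\ne f\mid X_k=x),\qquad t_k=\sum_{n>k}e^{-H\beta_n},$$

$$k(b)=\#\{n\ge1:\beta_n\le b\},\qquad \tau(b)=t_{k(b)}.$$

### 2.1. High energies

**Lemma 2.1.** — *For a stretch $I$ above $b$,*

$$P_I(x,y)\le Ce^{-b(U(y)-U(x))^+}.\tag{3}$$

*For fixed $S'$ and $H'>0$,*

$$P_x(\text{the energy reaches }S'\text{ during }I)\le Ce^{-b(S'-H'-U(x))}\big(\tau_{H'}(I)+e^{-\alpha b}\big).\tag{4}$$

*Proof.* — Let $I=(\beta_1,\dots,\beta_n)$ and fix $u'$. Suppose that $v_0,\dots,v_n:E\to[0,1]$ satisfy $m_{\beta_k}(v_{k-1})\le m_{\beta_k}(v_k)+e_k$. On $[b,\infty)$, the function $\beta\mapsto e^{\beta u'}m_\beta(y)$ is nondecreasing if $U(y)\le u'$. Otherwise it decreases from a value at most $e^{-\alpha b}$. Hence

$$e^{bu'}m_b(v_0)\le e^{\beta_nu'}m_{\beta_n}(v_n)+\sum_ke^{\beta_ku'}e_k+Ce^{-\alpha b}.$$

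For (3), take $v_k=P(X_n=y\mid X_k=\cdot)$, $e_k=0$ and $u'=U(y)$. For (4), let $v_k$ be the conditional probability of reaching $S'$ between times $k$ and $n$, and take $e_k=|E|e^{-\beta_kS'}$ and $u'=S'-H'$.

*End of the proof of lemma 2.1.*

Invariance of $m_\beta$ gives $\mu_k\ge\gamma m_b$ for $b\ge\beta_k$, as in [5, Proposition 3.1]. Apply (4) with $x\in M$, $S'=S$ and $H'=H$. We find a constant $t_*>0$ such that

$$\tau(b)\le2t_*\quad\Longrightarrow\quad J\ge\tfrac\gamma2e^{-ub}.\tag{5}$$

### 2.2. The Green function

Let $Q_\beta$ be the restriction of $P_\beta$ to $E^*$, and $G_\beta=(\mathrm{Id}-Q_\beta)^{-1}$. Then $G_\beta(x,y)=R_\beta(x,y)m_\beta(y)$, where $R_\beta(x,y)$ is the potential at $x$ of a unit current from $y$ to the grounded state $f$. We have

$$0\le R_\beta(x,y)=R_\beta(y,x)\le R_\beta(y,y)\asymp e^{\beta w(y)}.\tag{6}$$

The upper estimate of $R_\beta(y,y)$ follows by keeping one optimal path. The lower estimate follows by short-circuiting the edges lower than $w(y)$.

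By Cramer's rule, all these functions of $\beta$ are quotients of finite sums of real exponentials. Any such nonzero function $F$ satisfies, for some $F_0\neq0$ and some real $\varrho$,

$$F=F_0e^{\varrho\beta}(1+O(e^{-\alpha\beta})),\qquad F'/F=\varrho+O(e^{-\alpha\beta}).\tag{7}$$

For $y,y'\in M$, the difference $|R_\beta(x,y)-R_\beta(x,y')|$ is at most the resistance between $y$ and $y'$, which is $O(e^{\beta(S-\alpha)})$. Thus $e^{-\beta S}R_\beta(x,y)\to h(x)/\mathcal C$, independently of $y\in M$, with $0\le h\le1$ and $h=1$ on $M$. By (6), $h$ vanishes on $\{w<S\}$, hence on $\{U\le u\}\setminus M$.

We record two spectral facts. First, each closed class of $P_\infty$ contains a state with a higher neighbour, so it is aperiodic. For large $\beta$, the spectra of $P_\beta$ and of its restrictions therefore lie in $[-1+1/C,1]$.

Second, suppose that operators $A_\beta$ are self-adjoint for the $L^2(\pi_\beta)$ norm, or for the variance under $\pi_\beta$, with spectral radius at most $1-e^{-\beta H'}$. These norms vary by a factor at most $e^{C|\beta-\beta'|}$, and are within a factor $Ce^{C\beta}$ of the uniform norm. So a stretch of $n$ steps in $[j,j+1]$ satisfies

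$$\|A_I\|_\infty\le Ce^{Cj}\exp(-ne^{-(j+1)H'}).\tag{8}$$

### 2.3. The slow mode

Identify functions on $E^*$ with functions vanishing at $f$. Put

$$\bar P_\beta v=P_\beta v-P_\beta v(f),\qquad \|v\|_b=\max_xe^{b(u-U(x))^+}|v(x)|,$$

and let $\langle v\rangle$ be the average of $v$ on $M$. The norm $\|\cdot\|_b$ increases with $b$, and $\|h\|_b=1$. By (3), for a stretch above $b$,

$$|P_Iv(f)|\le Ce^{-ub}\|v\|_b,\qquad\|\bar P_Iv\|_b\le C\|v\|_b.\tag{9}$$

**Proposition 2.2.** — *For every sufficiently small $\alpha_0>0$ and every stretch $I$ above $b$,*

$$\|\bar P_Iv-e^{-a\tau_H(I)}\langle v\rangle h\|_b\le Ce^{-\alpha b}\|v\|_\infty,$$

*provided that $v=h$ or $\tau_H(I)\ge e^{-\alpha_0b}$.*

*Proof.* — Put $K_\beta=e^{-\beta H}(\mathrm{Id}-\bar P_\beta)^{-1}$, so that $K_\beta v=e^{-\beta H}G_\beta(v-\pi_\beta(v)1)$. Put $\Pi v=\langle v\rangle h$. We claim that $K_\beta-\Pi/a$ and $K_\beta'$ are $O(e^{-\alpha\beta})$ as operators, both for $\|\cdot\|_\infty$ and for $\|\cdot\|_\beta$.

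By (6), the exponent of $e^{-\beta H}G_\beta(x,y)$ is at most $\min(w(x),w(y))-U(y)-H$. This is negative unless $y\in M$ and $w(x)\ge S$. In that case both weights in $\|\cdot\|_\beta$ equal 1, and the limit is the entry of $\Pi/a$.

The weights add $(u-U(x))^+-(u-U(y))^+$ to the exponent. This is nonpositive if $U(x)\ge u$. If $U(x)<u$, the total exponent is at most $d(x)-H<0$.

The term containing $\pi_\beta$ has exponent at most $-U(y)$, and weighted exponent at most $(u-U(x))^+-u<0$. The claim now follows from (7).

The resolvent of $\Pi$ has the same bounds in both norms. The Riesz formula therefore gives a spectral projection $\Pi_\beta$ of rank one, with $\Pi_\beta-\Pi$ and $\Pi'_\beta$ of order $e^{-\alpha\beta}$ in both norms, and

$$\bar P_\beta\Pi_\beta=\theta_\beta\Pi_\beta,\qquad\theta_\beta=1-ae^{-\beta H}(1+O(e^{-\alpha\beta})).$$

In particular,

$$\|z-\langle z\rangle h\|_\beta\le Ce^{-\alpha\beta}|\langle z\rangle|\quad\text{for $z$ in the range of }\Pi_\beta.\tag{10}$$

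The other eigenvalues of $K_\beta$ are positive and $O(e^{-\alpha\beta})$. So (8) applies to $A_\beta=\bar P_\beta(\mathrm{Id}-\Pi_\beta)$, with some $H'<H$.

Write $I=(\beta_1,\dots,\beta_n)$, and use the index $k$ for $\beta_k$. Telescoping gives

$$\bar P_I\Pi_nh=\theta_1\cdots\theta_n\Pi_1h+\sum_{k=2}^n\theta_k\cdots\theta_n\,\bar P_1\cdots\bar P_{k-1}(\Pi_k-\Pi_{k-1})h.$$

By (9), the sum has norm at most $C\int_b^\infty e^{-\alpha s}ds$. Also $\theta_1\cdots\theta_n=e^{-a\tau_H(I)}+O(e^{-\alpha b})$. This proves the case $v=h$.

In general, put $y_n=v$ and $y_{k-1}=A_ky_k$. Then

$$\bar P_Iv=y_0+\sum_{k=1}^n\bar P_1\cdots\bar P_k\Pi_ky_k.\tag{11}$$

For $k<n$ we have $\Pi_{k+1}y_k=0$, so

$$\|\Pi_ky_k\|_\infty\le C\|y_k\|_\infty\int_{\beta_k}^{\beta_{k+1}}e^{-\alpha s}ds.$$

Applying (11) to the final parts of $I$ gives $\max_k\|y_k\|_\infty\le C\|v\|_\infty+Ce^{-\alpha b}\max_k\|y_k\|_\infty$. Hence all ordered products of the $A_\beta$ are uniformly bounded.

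If $\tau_H(I)\ge e^{-\alpha_0b}$, some interval $[j,j+1)$ with $j\in b+\mathbb N$ contains at least $e^{(H-\alpha_0)j}/C$ steps. For $\alpha_0\le(H-H')/3$, (8) then gives $\|y_0\|_\infty\le C\exp(-e^{\alpha_0b})\|v\|_\infty$.

By (9) and (10), the terms $k<n$ of (11) contribute $O(e^{-\alpha b}\|v\|_\infty)$ in the norm $\|\cdot\|_b$. By (10), $\Pi_nv=\langle v\rangle h$ up to the same error. We conclude by the case $v=h$.

*End of the proof of proposition 2.2.*

Fix such an $\alpha_0<H$. Put $\bar\psi_k=\psi_k-\psi_k(f)=\bar P_{\beta_{k+1}}\cdots\bar P_{\beta_N}1$ and $\xi_k=\langle\bar\psi_k\rangle$.

**Proposition 2.3.** — *If $\beta_{k+1}\ge b$ and $t_k\ge e^{-\alpha_0b}$, then $\xi_k>0$ and*

$$\|\bar\psi_k-\xi_kh\|_b\le Ce^{-\alpha b}\xi_k,\qquad|\ln\xi_k+at_k|\le Ce^{-\alpha b}(1+t_k).\tag{12}$$

*If also $n\ge k$ and $t_n\ge e^{-\alpha_0b}$, then*

$$|\ln(\xi_k/\xi_n)+a(t_k-t_n)|\le Ce^{-\alpha b}(1+t_k-t_n).\tag{13}$$

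*Proof.* — For $t_k\le3$, (12) is Proposition 2.2 with $v=1$. Otherwise choose $n$ with $1\le t_k-t_n\le2$. By backward induction, $\|\bar\psi_n\|_\infty\le2\xi_n$. Proposition 2.2 with $v=\bar\psi_n$ then gives the first estimate, with a constant that does not grow during the induction.

For $t_k-t_n\le2$, (13) follows from this estimate, (9) and the case $v=h$. Splitting the stretch gives (13) in general, and then the second estimate in (12).

*End of the proof of proposition 2.3.*

Define

$$W(b)=J-\pi_b(\psi_{k(b)}),\qquad\Theta(b)=-\pi_b'(\psi_{k(b)}).$$

By invariance of $\pi_b$, we have $W(b)=J-\pi_b(\psi_k)=(\mu_k-\pi_b)(\bar\psi_k)$ for every $k$ with $\beta_k\le b\le\beta_{k+1}$. Thus $W$ is continuous, $W'=\Theta$ off a finite set, and $W(\infty)=J$.

The measure $-\pi_b'$ has total mass zero and equals $Um_b(1+O(e^{-\alpha b}))$ on $E^*$. Under the hypotheses of (12), we get

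$$\pi_b(\bar\psi_k)=ge^{-ub}\xi_k(1+O(e^{-\alpha b})),\qquad-\pi_b'(\psi_k)=gue^{-ub}\xi_k(1+O(e^{-\alpha b})).\tag{14}$$

**Lemma 2.4.** — *If $\beta_{k+1}\ge b$ and $t_k\ge e^{-\alpha_0b/2}$, then*

$$\bar\psi_k\ge-Ce^{-(u+\alpha)b}\xi_k.\tag{15}$$

*If $\tau(b)\ge t_*$, then $0\le W(b)\le C\xi_{k(b)}$.*

*Proof.* — Choose $k=k_0<\dots<k_j$, with $j$ a large constant, so that each stretch $I=(k_{l-1},k_l]$ has $\tau_H(I)\in[e^{-\alpha_0b},2e^{-\alpha_0b}]$. By (13), $\xi_{k_l}\le2\xi_k$. Put $\zeta_l=-\min_E\bar\psi_{k_l}\ge0$.

Proposition 2.2 with $v=1_{E^*\setminus M}$, together with (3), shows that $P_I(x,M\cup\{f\})\ge1-Ce^{-\alpha b}$ for all $x$. Since $\bar\psi_{k_l}\ge0$ on $M\cup\{f\}$, we get $P_I\bar\psi_{k_l}\ge-Ce^{-\alpha b}\zeta_l$.

By (3) and (4), $P_Ih(f)\le Ce^{-(u+\alpha)b}$. So (9) and (12) give $P_I\bar\psi_{k_l}(f)\le Ce^{-(u+\alpha)b}\xi_k$. Therefore

$$\zeta_{l-1}\le Ce^{-\alpha b}\zeta_l+Ce^{-(u+\alpha)b}\xi_k.$$

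As $\zeta_j\le C\xi_k$, this proves (15).

Suppose now that $\tau(2b)\ge t_*$, and let $k=k(b)$. Since $\mu_k\ge\gamma\pi_b$, (14) and (15) give

$$W(b)\ge-(1-\gamma+Ce^{-\alpha b})ge^{-ub}\xi_k.$$

By (13) and (14), $W(2b)-W(b)\ge(1-Ce^{-\alpha b})ge^{-ub}\xi_k$. Hence $W(2b)\ge0$, which is the lower bound after doubling $b_*$. The upper bound follows from (12).

*End of the proof of lemma 2.4.*

## 3. OPTIMAL SCHEDULES FAR FROM THE HORIZON

We rearrange the first $k$ steps of an optimal schedule and leave the others alone. Monotonicity forbids us to cool beyond $\beta_{k+1}$. The main point is that, even under this constraint, the best rearrangement follows the critical schedule, and puts any surplus of steps at the coldest admissible temperature.

Call $(k,c)$ a *cut* if $k\ge1$, $\beta_k\le c\le\beta_{k+1}$ and $t_k\ge t_*$. Its *ratio* is $ke^{-Hc}$.

**Lemma 3.1.** — *Let $(k,c)$ be a cut of an optimal schedule, with $c'=\min(c,\beta_k^*)\ge b_*$. Then*

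$$|k(b)e^{-Hb}-\lambda|\le Ce^{-\alpha c'}(1+ke^{-Hc}),\qquad c'-3\le b\le c'-1.$$

*Proof.* — Consider the schedules that agree with the given one after step $k$ and whose first $k$ values are at most $c$. They share $\psi_k$ and $\xi_k$, so the given schedule minimizes $W(c)$ among them.

Put $s_0=c'-c\le0$ and $s_1=(1-H/2S)c'$. For such a schedule, put $y(s)=a(\tau(c'-s)-t_k)$ for $s>s_0$. This function is nonnegative and nondecreasing, and

$$\int_{s_0}^\infty He^{-Hs}y(s)\,ds=ake^{-Hc'}=\frac SH+p.\tag{16}$$

Here $0\le p\le ake^{-Hc}$, and $p=0$ if $s_0<0$.

Put $\mathcal W=He^pW(c)/(gue^{-uc'}\xi_k)$ and $\kappa_0=e^{-\alpha c'}$. Integrate $W'$ from $c'-s_1$ to $c$. For $\alpha$ small, (13), (14) and Lemma 2.4 give

$$\int_{s_0}^{s_1}He^{p+us-y-\kappa_0(1+y)}ds\le\mathcal W\le\int_{s_0}^{s_1}He^{p+us-y+\kappa_0(1+y)}ds+Ce^{p+uc'-(1-\kappa_0)y(s_1)}.\tag{17}$$

Take as a competitor $\min(c,\max(\beta_0,\beta_n^*))$, $n\le k$. It has $y=0$ on $(s_0,0)$ and $y(s)=Ss+p+O(\kappa_0)$ on $(0,s_1]$. Note that $uc'-Ss_1=-Hc'/2$. With $\kappa=\kappa_0(1+p)$, optimality thus gives

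$$\mathcal W\le e^{C\kappa}+\int_{s_0}^0He^{us}ds.\tag{18}$$

Return to the optimal schedule. Let $\mathbb E$ denote integration against $He^{-Hs}ds$ on $(0,\infty)$, and put

$$z=y-Ss-p,\qquad\chi=\int_{s_0}^0He^{-Hs}y\,ds.$$

By (16), $\mathbb Ez=-\chi$. Also $\chi\le S/H$, and $\chi=0$ if $p>0$. Define $\tilde z=z+\kappa_0(1+y)$ on $(0,s_1]$, and $\tilde z=z^+$ beyond $s_1$. Then $\mathbb E|\tilde z-z|\le C\kappa$.

In the lower bound of (17), the interval $(s_0,0)$ contributes at least $\int_{s_0}^0He^{us}ds-\chi-C\kappa_0$. The interval $(0,s_1)$ contributes at least $\mathbb Ee^{-\tilde z}-e^{-Hs_1}$. Comparing with (18),

$$\mathbb Ee^{-\tilde z}\le e^{C\kappa}+\chi,\qquad|\mathbb E\tilde z+\chi|\le C\kappa.$$

If $\kappa\le1$, then $\mathbb E(e^{-\tilde z}-1+\tilde z)\le C\kappa$, whence $\mathbb E|\tilde z|\le C\sqrt\kappa$. If $\kappa>1$, then $\chi=0$. Jensen's inequality gives $\mathbb E\tilde z^-\le\ln(1+\mathbb Ee^{-\tilde z})\le C\kappa$, whence $\mathbb E|\tilde z|\le C\kappa$. In both cases $\mathbb E|z|\le C(\kappa+\sqrt\kappa)$.

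Since $z+Ss$ is nondecreasing, $\min(|z(s)|,z(s)^2)\le C\,\mathbb E|z|$ for $1\le s\le3$. Finally, for $b=c'-s$,

$$ak(b)e^{-Hb}=\int_s^\infty He^{-H(s'-s)}(y(s')-y(s))\,ds'=\frac SH+O(\kappa+\kappa^{1/4}).$$

*End of the proof of lemma 3.1.*

*Proof of theorem 1.2.* — The constant schedule $\beta=(\ln N)/2H$ has $t_0=\sqrt N$. By (12), it shows that $V_N\le CN^{-\alpha}$. We may assume that $N$ is large. Put $c_N=u^{-1}\ln(1/V_N)$.

Let $k_0$ be the last index with $t_{k_0}\ge t_*$; it exists by (5). Apply (5) at $\max(b_*,\beta_{k_0+1})$, and then at $\max(b_*,H^{-1}\ln((k_0+1)/t_*))$. We find that $c_0=\beta_{k_0+1}$ and $\beta_{k_0}^*$ are both at least $c_N-C$.

We first find a cut with ratio at most $2\lambda$ and $c'\ge c_N-C$. If $(k_0,c_0)$ is not one, consider successively the cuts $(k(c_j),c_j)$, where $c_j=c_0-j$ for $j\ge1$. As long as the ratio $\varrho$ exceeds $2\lambda$, Lemma 3.1 bounds the next ratio by $\lambda+CN^{-\alpha}(1+\varrho)$. The first ratio is at most $N$. So $k(c_j)\le2\lambda e^{Hc_j}$ for some bounded $j\geq1$.

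Put $k=\lfloor2\lambda e^{Hc_j}\rfloor$. Then $k(c_j)\le k<k_0$, and $(k,\beta_{k+1})$ is the required cut.

For a cut of ratio at most $2\lambda$, Lemma 3.1 gives

$$k(b)=\lambda e^{Hb}(1+O(e^{-\alpha b}))\tag{19}$$

on $[c'-3,c'-1]$. The cut $(k(c'-1),c'-1)$ again has ratio at most $2\lambda$, and its own value of $c'$ lies in $[c'-2,c'-1]$. Iterating, we obtain (19), with the same constants, for all $b_*\le b\le c'-1$. Inverting (19) gives (1). Bounded values of $n$ are absorbed in $C$.

*End of the proof of theorem 1.2.*

## 4. OPTIMAL SCHEDULES UP TO THE HORIZON

The landscape is now totally non-degenerate, and Section 2 applies to each $E_i$. We first express the cost as a sum over the levels $i$. We then show that one extra step is worth $\varepsilon$. This lets us compare schedules of different lengths, and so examine each arc on its own scale.

Put $L=\ln N$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$. Write

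$$\tau_i(s)=\sum_{\beta_n>s}e^{-H_i\beta_n},\qquad\Theta_i(s)=g_iu_ie^{-u_is-a_i\tau_i(s)}.$$

We take $\alpha_0$ smaller than all the differences $H_i-H_{i+1}$.

A schedule is *padded* by appending $\lceil L^2\rceil$ steps at $\beta=\infty$, which are not counted in its length. Padding cannot increase the cost, since $f$ is absorbing at zero temperature. Let $V^+(n)$ be the least cost of a padded schedule of length $n$.

Put $\Lambda_i=[b_i-\eta L,b_i+\eta L]$ and $c_i=b_i+\eta L$. Fix $\eta>0$ so small that these windows lie above $\eta L$, are at least $\eta L$ apart, and satisfy, for $i<r$ and $H_i'=(H_i+H_{i+1})/2$,

$$e^{c_iH_{i+1}}\le N^{-\alpha}N_i,\qquad e^{c_iH_i'}\le N^{-\alpha}N_i.\tag{20}$$

### 4.1. The cost as a sum over levels

**Proposition 4.1.** — *For any padded schedule and $s\ge\sqrt L$,*

$$\Theta(s)=(1+O(L^2e^{-\alpha s}))\sum_{l=1}^r\Theta_l(s)+e^{-\alpha s}\cdot(\text{negligible}).\tag{21}$$

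*Proof.* — Let $j$ be the least index with $\tau_j(s)\ge e^{-\alpha_0s}$, or $r+1$ if there is none. Write $\psi=\psi_{k(s)}$, and let $\psi^{(j)}$ be the same function for the landscape $E_j$. Recall that $\Theta(s)$ is the sum of the $\bar\psi(x)$ with weights $U(x)m_s(x)(1+O(e^{-\alpha s}))$.

Let $l<j$. On $E_l\setminus E_{l+1}$ we have $U=w-d\ge u_l$, with equality only on $M_l$. By (3) and (4), $\bar\psi=1+O(e^{-\alpha s})$ on $M_l$. This layer therefore contributes $\Theta_l(s)(1+O(e^{-\alpha s}))$.

If $j>1$, leaving $E_j$ requires reaching the energy $S_{j-1}$. By (4) with $H'=H_{j-1}$,

$$m_s(x)\,|\psi-\psi^{(j)}|(x)\le Ce^{-(u_{j-1}+\alpha)s},\qquad x\in E_j.$$

This includes $x=f$. So we may replace $\bar\psi$ by $\bar\psi^{(j)}$ on $E_j$, with an error $O(e^{-\alpha s}\Theta_{j-1}(s))$.

If $j=r+1$, every state of $E_j$ has a nonincreasing path to $f$, and padding makes $\psi^{(j)}$ negligible.

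If $j\le r$, apply (12) in $E_j$. When $\tau_j(s)\le L^2$, the contribution of $E_j$ is $\Theta_j(s)(1+O(L^2e^{-\alpha s}))$. Otherwise both this contribution and $\Theta_j(s)$ belong to the last term of (21). So do the $\Theta_l(s)$ with $l>j$, because $\tau_l(s)\ge e^{(H_j-H_l)s}\tau_j(s)\ge e^{\alpha s}$.

*End of the proof of proposition 4.1.*

Put

$$\mathcal L_i=\int_{\Lambda_i}\big(\Theta_i(s)+\varepsilon H_ie^{H_is}\tau_i(s)\big)ds.$$

**Lemma 4.2.** — *We always have $\mathcal L_i\ge\varepsilon N_i(1+\delta_i-CN^{-\alpha})$. Suppose that $\mathcal L_i\le\varepsilon N_i(1+\delta_i+CN^{-\alpha})$. Then there are $\alpha'>0$ and $b_i'\in\Lambda_i$, with $b_i'\le b_i-\alpha'L$, such that for $b_i'\le s\le b_i$:*

$$a_i\tau_i(s)=S_i(b_i-s)+O(N^{-\alpha'}),\qquad k(s)-k(b_i')=\lambda_ie^{H_is}+O(N^{-\alpha'}N_i),\tag{22}$$

$$\int_{b_i-\eta L}^s\Theta_i=\frac\varepsilon{a_i}e^{H_is}+O(\varepsilon N^{-\alpha'}N_i),\qquad\int_{\Lambda_i}\Theta_i=\varepsilon N_i(\delta_i+O(N^{-\alpha'})).\tag{23}$$

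*Proof.* — Drop the index $i$, except on $b_i$, $b_i'$, $N_i$ and $\Theta_i$. By (2), the integrand of $\mathcal L_i$ is

$$\frac{\varepsilon H}a\,e^{Hs}\big(e^{S(b_i-s)-y}+y\big),\qquad y=a\tau(s)\ge0.$$

It is least for $y=S(b_i-s)^+$. The integral of this minimum over $\mathbb R$ is $(1+\delta)\varepsilon N_i$, and a fraction $O(N^{-\alpha})$ of it lies outside the window. This proves the first assertion.

Under the additional hypothesis, $z=y-S(b_i-s)$ satisfies

$$\int_{b_i-\eta L}^{b_i}e^{H(s-b_i)}(e^{-z}-1+z)\,ds\le CN^{-\alpha}.$$

Take $\alpha<\eta H$, and define $b_i'$ by $e^{H(b_i'-b_i)}=N^{-\alpha/5}$. Suppose that $|z|\ge N^{-\alpha/5}$ at a point of $[b_i',b_i]$. As $y$ is nonnegative and nonincreasing, an adjacent interval would contribute at least $N^{-4\alpha/5}/C$ to the integral, which is impossible.

This gives the first estimate in (22). The second follows from $dk=-e^{Hs}d\tau$ by integration by parts. For (23), integrate $\Theta_i=\varepsilon Ha^{-1}e^{Hs-z}$. Below $b_i'$, use $e^{-z}\le2(e^{-z}-1+z)+C$. Above $b_i$, use $0\le y\le y(b_i)$.

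*End of the proof of lemma 4.2.*

The *model arc $i$* consists of the values $H_i^{-1}\ln(n/\lambda_i)$, $n\le N_i$, that exceed $b_i-\eta L$, preceded by $\lceil L^2e^{H_i(b_i-\eta L)}\rceil$ steps at $b_i-\eta L$. Its length is at most $N_i(1+CN^{-\alpha})$.

In any schedule that contains it, $\tau_i\ge L^2$ below $\Lambda_i$, and $a_i\tau_i(s)\ge S_i(b_i-s)^+-CN^{-\alpha}$ on $\Lambda_i$. Hence $\Theta_i$ is negligible below $\Lambda_i$, and

$$\int_{\sqrt L}^\infty\Theta_i\le\varepsilon N_i(\delta_i+CN^{-\alpha}).\tag{24}$$

### 4.2. The price of one step

**Proposition 4.3.** — *Let $J$ be the cost of an optimal schedule of length $N$ after padding. Every padded schedule of length $N+\Delta$ has a cost $J'$ such that*

$$J\le J'+\varepsilon\Delta+C\varepsilon(N^{-\alpha}|\Delta|+L^2).\tag{25}$$

*Proof.* — **First step: a coarse estimate.** Put $\mathcal V=\varepsilon\sum_i(1+\delta_i)N_i$, which is of order $\varepsilon N$. Consider any padded schedule, of length $n$ and cost $J_0$.

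If $\tau_1(\sqrt L)<t_*$, then $J_0\ge N^{-o(1)}$ by (5), which is much larger than $\mathcal V$. Otherwise write $J_0=W(\sqrt L)+\int_{\sqrt L}^\infty\Theta$, and put

$$\mathcal O=\sum_l\int_{[\sqrt L,\infty)\setminus\Lambda_l}\Theta_l.$$

By Lemma 2.4 and (12), $0\le W(\sqrt L)\le Ce^{u_1\sqrt L}\mathcal O$, up to a negligible term. Thus (21) gives, up to negligible terms,

$$\tfrac12\mathcal O\le J_0-(1+O(N^{-\alpha}))\sum_l\int_{\Lambda_l}\Theta_l\le Ce^{u_1\sqrt L}\mathcal O.\tag{26}$$

Since the windows are separated, each step contributes at most $1+CN^{-\alpha}$ to $\sum_i\int_{\Lambda_i}H_ie^{H_is}\tau_i(s)\,ds$. Hence, again up to a negligible term,

$$J_0+\varepsilon n\ge(1-CN^{-\alpha})\sum_i\mathcal L_i+\tfrac12\mathcal O.\tag{27}$$

By Lemma 4.2, there is $\alpha_1>0$ such that

$$V^+(n)+\varepsilon n\ge\mathcal V-C\varepsilon N^{1-2\alpha_1}\quad\text{for all }n.\tag{28}$$

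Conversely, concatenate the model arcs. Adjust the length to $n$ by adding or deleting steps at the end of an arc $j$ with $N_j\asymp N$. By (24) and (26), after decreasing $\alpha_1$,

$$V^+(n)+\varepsilon n\le\mathcal V+C\varepsilon(N^{1-2\alpha_1}+|n-N|)\quad\text{for }|n-N|\le N^{1-\alpha_1}.\tag{29}$$

**Second step: increments.** Take such an $n$, and a schedule that attains $V^+(n)$. By (27) and (29), $\mathcal O\le C\varepsilon N^{1-\alpha}$, and the conclusions of Lemma 4.2 hold at level $j$. Let $A$ be the set of steps with values in $(b_j-2,b_j-1]$. Then $|A|\asymp N$.

Let $F_+(p)$ be the expected cost when each step of $A$ is deleted independently with probability $p$. Let $F_-(p)$ be the expected cost when it is duplicated instead. These operations have the following effects.

- For $l<j$, they change $\tau_l$ by $O(N^{-\alpha})$.
- They change $\tau_j$ by $O(1)$.
- For $l>j$, they leave $\Theta_l$ unchanged above $b_j-1$. Below that value, $\Theta_l$ stays negligible because of the steps in $(b_j-1,b_j]$.

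Let $\tau_A(s)$ be the part of $\tau_j(s)$ due to $A$. Apply (26) to each outcome and take expectations. For $0\le p\le1$,

$$F_\pm(p)-F_\pm(0)=\int_{\Lambda_j}\Theta_j(s)\big(e^{\pm pa_j\tau_A(s)}-1\big)ds+O(\varepsilon N^{1-\alpha}).\tag{30}$$

We now differentiate this relation. The polynomials $F_\pm$ are obtained by replacing each kernel $P$ of $A$ by $P+p(\mathrm{Id}-P)$, respectively by $P+p(P^2-P)$. The spectrum of $P$ lies in $[-1+1/C,1]$. So these operators are contractions of $L^2(\pi_\beta)$ for all complex $p$ in a fixed disc $|p|\le p_0$. Comparing norms as in (8), we get $|F_\pm|\le N^C$ on that disc.

The error term in (30) is therefore analytic and bounded by $N^C$ on the disc. On $[0,p_0/2]$ it is within $\varepsilon$ of its Taylor polynomial of degree $O(L)$. Markov's inequality [3] states that a polynomial $\phi$ of degree $\ell$ satisfies $|\phi'(0)|\le4\ell^2p_0^{-1}\max_{[0,p_0/2]}|\phi|$. So the derivative of the error at 0 is $O(L^2\varepsilon N^{1-\alpha})$. With (23), this gives

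$$\pm F_\pm'(0)=\sum_{k\in A}a_je^{-H_j\beta_k}\int_{b_j-\eta L}^{\beta_k}\Theta_j+O(\varepsilon N^{1-\alpha})=\varepsilon|A|(1+O(N^{-\alpha})).$$

Now $F_\pm'(0)$ is the sum, over $k\in A$, of the changes of cost caused by deleting, respectively duplicating, the single step $k$. Some deletion therefore costs at most $\varepsilon(1+CN^{-\alpha})$, and some duplication gains at least $\varepsilon(1-CN^{-\alpha})$. Applying this to consecutive values of $n$, we obtain

$$V^+(n)-V^+(n+1)=\varepsilon(1+O(N^{-\alpha}))\tag{31}$$

whenever $n$ and $n+1$ are within $N^{1-\alpha_1}$ of $N$.

**Third step.** We have

$$V^+(N+\Delta)\ge V^+(N)-\varepsilon\Delta-C\varepsilon N^{-\alpha}|\Delta|.$$

This follows from (31) if $|\Delta|\le N^{1-\alpha_1}$, and otherwise from (28) and from (29) at $n=N$. Finally,

$$J\le V_N\le V^+(N-\lceil L^2\rceil)\le V^+(N)+C\varepsilon L^2.$$

*End of the proof of proposition 4.3.*

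### 4.3. The successive arcs

*Proof of theorem 1.4.* — Fix an optimal schedule and pad it. Put $n_0=0$, $n_i=k(c_i)$ for $i<r$, and $n_r=N$. Let

$$\ell_i(x)=\max(w(x),S_i)-U(x).$$

By induction on $i$, we prove the two following statements.

**(A$_i$)** The conclusions of Lemma 4.2 hold at level $i$, and $n_i-n_{i-1}=N_i(1+O(N^{-\alpha}))$.

**(B$_i$)** If $i<r$, then for $n\ge k(b_i-1)$ and $b\ge\max(\beta_n,b_i-1)$,

$$\mu_n(x)\le C\varepsilon\big(1+e^{-\alpha(b-b_i)+b\ell_i(x)}\big),\qquad x\in E.$$

The second statement says that the wells already treated leak too slowly to affect the next arc.

**The competitor.** If $i=r$, put $c=\infty$. Otherwise let $c$ be the largest of the numbers $c_i+1,c_i+2,\dots$ such that $(c-1,c]$ contains at least $e^{cH_i'}$ steps, or $c=c_i$ if there is none. Then

$$\tau_i(c)\le Ce^{-(H_i-H_i')c}\quad(i<r),\qquad\tau_r(\infty)=0.\tag{32}$$

Let $\nu$ be the number of steps after $n_{i-1}$ with values at most $c$, padding excluded. The competitor replaces these steps by the model arc $i$, followed, if $i<r$, by $\lceil L^2e^{cH_{i+1}}\rceil$ steps at $c$.

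Put $\mathcal E=N^{-\alpha}(N_i+\nu)$. By (20) and the choice of $c$, the competitor changes the length by

$$\Delta\le N_i-\nu+C\mathcal E,\qquad|\Delta|\le C(N_i+\nu).$$

**Reduction to $E_i$.** Suppose that $i\ge2$. Put

$$Y=\lceil L^2e^{c_{i-1}H_i}\rceil,\qquad k_*=n_{i-1}-Y,\qquad b=\beta_{k_*+1}.$$

By (20) and (A$_{i-1}$), $b_{i-1}-1<b\le c_{i-1}$. Also $Y\le N^{-\alpha}N_i$.

To enter or leave $E_i$ from $x$, the chain must reach the energy $U(x)+\ell_{i-1}(x)$. Apply (4) with $H'=H_i$, and then (B$_{i-1}$). For either schedule, the probability of entering or leaving $E_i$ after time $k_*$ is at most

$$C\varepsilon+C\varepsilon e^{-\alpha(b-b_{i-1})}\Big(e^{bH_i}+\sum_{n>k_*}e^{-H_i(\beta_n-b)}\Big)\le C\varepsilon\mathcal E.\tag{33}$$

Indeed, the first $Y$ steps contribute at most $CY$, and so do the steps beyond $c$, by (32). Each other step lies above $c_{i-1}$, and contributes at most $e^{-\alpha\eta L}$ once the prefactor is included.

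Let $\tilde X$ be the chain of the landscape $E_i$, started at time $k_*$ from $\mu_{k_*}$ conditioned on $E_i$. Use tildes for its cost and its other quantities. By (33), both schedules satisfy

$$J=\mu_{k_*}(E\setminus E_i)+\mu_{k_*}(E_i)\tilde J+O(\varepsilon\mathcal E).\tag{34}$$

For the optimal schedule $J\le C\varepsilon N$, by Section 4.2. So $\mu_{k_*}(E_i)\ge1-CN^{-\alpha}$. The first $Y$ steps are common to the two schedules, and by (12) they make $\tilde W(b)$ negligible for both.

If $i=1$, take $\tilde X=X$ and $b=\sqrt L$. Then $\tilde W(b)\ge0$ for the optimal schedule, by (5) and Lemma 2.4. It is negligible for the competitor, by (12).

**Proof of (A$_i$).** The two schedules have the same steps beyond $c$, so their values of $\tilde J$ differ exactly as their values of $\tilde W(c)$ do.

Apply Proposition 4.1 in $E_i$. For the competitor, the $\Theta_l$ with $l>i$ are negligible below $c$, because of the block of steps at $c$. So (24) gives $\tilde W(c)\le\varepsilon N_i(\delta_i+CN^{-\alpha})$.

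For the optimal schedule, up to negligible terms, $\tilde W$ is nondecreasing and

$$\tilde W(c)\ge(1-CN^{-\alpha})\int_{\Lambda_i}\Theta_i.\tag{35}$$

Inserting (34) in (25), we get for this schedule

$$\tilde W(c)+\varepsilon\nu\le\varepsilon N_i(1+\delta_i+CN^{-\alpha}).\tag{36}$$

By (20) and (32), $\int_{\Lambda_i}H_ie^{H_is}\tau_i(s)\,ds\le\nu+CN^{-\alpha}N_i$. So (35) and (36) give the hypothesis of Lemma 4.2. Then (23), (35) and (36) give $\nu\le N_i(1+CN^{-\alpha})$. Since $k(b_i)-k(b_i')\le n_i-n_{i-1}\le\nu$, (22) completes the proof of (A$_i$).

**Proof of (B$_i$).** Let $k(b_i-2)\le n\le k(b_i-1)$, and put $s=\max(\beta_n,b_i-2)$. We first bound $\mu_n(M_i)$.

Work in $E_i$. By (22) and (12), both $t_n$ and $\xi_n$ are of order 1. By (36) and (14),

$$\tilde\mu_n(\bar\psi_n)=\tilde W(s)+\pi_s(\bar\psi_n)\le C\varepsilon N_i,$$

since $\varepsilon N_i\asymp e^{-u_ib_i}$. Now $\bar\psi_n\ge1/C$ on $M_i$, and (15) bounds it from below elsewhere. So $\tilde\mu_n(M_i)\le C\varepsilon N_i$. With (33),

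$$\mu_n(M_i)\le Ce^{-u_ib_i}.\tag{37}$$

Return to $E$. Put $\rho_\beta=\sum_{z\in E^*}G_\beta(z,\cdot)$, with $\rho_\beta(f)=0$. On $E^*$ we have $\rho_\beta Q_\beta\le\rho_\beta$ and, by (6), $\rho_\beta(x)\asymp e^{\beta d(x)}$. For $b_i-2\le\beta\le b_i-1$, put

$$\Xi_\beta=C_1e^{C_2(\beta-b_i)}(m_\beta+\varepsilon\rho_\beta).$$

Then $\Xi_\beta P_\beta\le\Xi_\beta$ on $E^*$. By (7), $\Xi_\beta$ increases with $\beta$ if $C_2$ is large.

Let $B=E_i\setminus(M_i\cup\{f\})$. If $C_1$ is large, then $\mu_n\le\Xi_\beta$ off $B$, for all $n$ and $\beta$ under consideration. This is clear at $f$. It follows from (37) on $M_i$, and from (B$_{i-1}$) outside $E_i$.

Consequently, the positive part of $\mu_n-\Xi_{\beta_n}$ is bounded by a measure evolving under the chain killed outside $B$. The Green function of this chain has trace $O(e^{\beta(H_i-\alpha)})$, by (6). Thus (8) applies, with an exponent $H'<H_i$. By (22), at least $N_i/C$ steps lie in $(b_i-2,b_i-1]$, so the surviving mass is negligible. At $n'=k(b_i-1)$ we therefore have

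$$\mu_{n'}\le C(m_{b_i}+\varepsilon\rho_{b_i-1}).\tag{38}$$

Now let $n\ge n'$ and $b\ge\max(\beta_n,b_i-1)$, and let $I$ be the stretch from $n'$ to $n$. Separate the paths that visit $f$. By (3) and (38),

$$\mu_n\le Cm_{b_i}+C\varepsilon\rho_{b_i-1}Q_I.$$

Take $\alpha$ smaller than every positive depth. By (7), the measure $e^{-\alpha(\beta-b_i)}\rho_\beta$ increases with $\beta$ on $\{d>0\}$, and decreases from a bounded value on $\{d=0\}$. As $Q_\beta$ does not increase mass,

$$\rho_{b_i-1}Q_I\le Ce^{-\alpha(b-b_i)}\rho_b+C.$$

Finally, $d\le\ell_i$, and $m_{b_i}(x)\le C\varepsilon e^{b_i\ell_i(x)}$ because $\varepsilon\asymp e^{-b_iS_i}$. Treating separately $\ell_i(x)=0$ and $\ell_i(x)>0$, we obtain (B$_i$). This completes the induction.

**End of the argument.** By (A$_i$) and (22),

$$k(s)-n_{i-1}=\lambda_ie^{H_is}+O(N^{-\alpha}N_i),\qquad b_i'\le s\le b_i.$$

Inverting this relation gives the announced profile of arc $i$, with a smaller $\alpha$. By the definition of $n_i$, $\beta_{n_i+1}>b_i+\eta L$ for $i<r$.

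For a large constant $C$, the pair $(k(b_1-C),b_1-C)$ is a cut of the unpadded schedule, with ratio at most $2\lambda_1$. The iteration that proved (19) can start from this cut. It gives $|\beta_n-\beta_n^*|\le Cn^{-\alpha}$ for $n\le N_1/C$. The profile just obtained covers the remaining values $n\le(1-N^{-\alpha})N_1$.

*End of the proof of theorem 1.4.*

## CONCLUSION

Under the hypotheses of [5], the critical schedule is the initial shape of every optimal schedule. On a totally non-degenerate landscape, it is the first of $r$ arcs. Each later arc is the critical schedule of a smaller cycle around the ground state, and the lengths are fixed by the rule that one more step gains the same amount $\varepsilon$ in every arc.

We have not described the transitions between consecutive arcs, nor the final quench. They occupy a fraction $O(N^{-\alpha})$ of the arcs to which we have attached them. The exponent $\alpha$ has not been optimized. Degenerate landscapes and schedules that allow reheating are not covered.

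## REFERENCES

[1] J. E. Avron, M. Fraas, G. M. Graf and P. Grech, Adiabatic theorems for generators of contracting evolutions, *Comm. Math. Phys.*, Vol. **314**, 2012.

[2] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, Metastability and low lying spectra in reversible Markov chains, *Comm. Math. Phys.*, Vol. **228**, 2002.

[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[4] O. Catoni, Grandes déviations et décroissance de la température dans les algorithmes de recuit, *C. R. Acad. Sci. Paris*, Series I, Vol. **307**, 1988, pp. 535-538.

[5] O. Catoni, Applications of sharp large deviations estimates to optimal cooling schedules, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **27**, 1991, pp. 463-518.

[6] O. Catoni, Rough large deviation estimates for simulated annealing: application to exponential schedules, *Ann. Probab.*, Vol. **20**, 1992, pp. 1109-1146.

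[7] M. Christoph and K. H. Hoffmann, Scaling behaviour of optimal simulated annealing schedules, *J. Phys. A*, Vol. **26**, 1993.

[8] C. Cot and O. Catoni, Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms, *Ann. Appl. Probab.*, Vol. **8**, 1998, pp. 375-396.

[9] B. H. Fukushima-Kimura and A. Sakai, Ground-state search MCMC methods incorporating parallel trials, arXiv:2612.44543.

[10] B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.*, Vol. **13**, 1988, pp. 311-329.

[11] K. H. Hoffmann and P. Salamon, The optimal simulated annealing schedule for a simple model, *J. Phys. A*, Vol. **23**, 1990, p. 3511.

[12] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[13] A. Trouvé, Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **32**, 1996, pp. 299-348.
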